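# How Tight Does IBP Training Make a Network? Sharp Bounds for Deep Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval bound propagation (IBP) is very loose on freshly initialized networks, yet often nearly exact on networks trained with it. The existing explanation, due to Mao et al. (2024), is local. Under strong assumptions on the weights of a deep linear network, it shows that one component of the training gradient does not decrease propagation tightness. We remove these assumptions and determine the tightness that training guarantees. With $L$ layers and $c$ classes, every stationary point of the IBP risk with a nonzero output box has loss-weighted tightness at least $(c-1)^{-L/2}$, for all widths, input dimensions, data distributions and positive perturbation radii. On overlapping data, every gradient flow that improves on the zero network satisfies this bound in the limit. The bound is attained at every depth when $c-1$ is a power of four. For two layers, it is also optimal among local minima. For two classes, training drives tightness to one and the IBP risk to the best exact robust risk of any linear classifier, at rate $O(1/t)$ on overlapping data.

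## 1 Introduction

A robustness certificate is useful only if the bounds behind it are close to the true behavior of the network. How close they are depends on the training method as well as on the verifier.

**Certified Training** &nbsp; Many successful certified training methods minimize a loss computed with interval bound propagation (Mirman et al., 2018; Gowal et al., 2018; Shi et al., 2021). To study them, Mao et al. (2024) introduced *propagation tightness* $\tau$, the radius of the smallest output box divided by the radius that IBP returns. For deep linear networks (DLNs) at initialization, they proved that it vanishes polynomially in the width and exponentially in the depth. After IBP training, they measured values up to $0.98$.

Their theorem "IBP Training Increases Tightness" addresses this change. It assumes that the propagation matrices are differentiable, that all input–output pairs locally share one tightness value, and that the relative gradients of the exact propagation matrix are sufficiently small compared to those of the IBP matrix. It concludes that the gradient of the robust-minus-standard risk has a nonpositive inner product with $\nabla\tau$. This fixes the sign of one term of $\dot\tau$ at one point, but gives no lower bound on the tightness of a trained network.

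**This Work** &nbsp; For the same model and loss, we prove such bounds without any of the three assumptions.

1. IBP training guarantees tightness $(c-1)^{-L/2}$, however wide the network is (Theorem 3.4).
2. This guarantee is sharp (Theorem 3.5).
3. With two classes, IBP training makes the bounds asymptotically exact at every depth and width, and it is globally optimal (Theorem 3.6). Exactness can fail with three classes.

Our guarantees concern stationary points and long-time behavior, since tightness need not be monotone along training (Section 3.1).

## 2 Background

Absolute values and inequalities of matrices are entrywise, and $\odot$ is the entrywise product. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the entrywise $\ell_2$ and $\ell_1$ norms, and $F_i$ for row $i$ of $F$.

**Box Propagation** &nbsp; A DLN with $L\ge2$ layers and $c\ge2$ classes has parameters $\theta=(W_1,\dots,W_L)$, where $W_k\in\mathbb R^{d_k\times d_{k-1}}$ and $d_L=c$. It computes $x\mapsto Fx$ with $F=W_L\cdots W_1$. Fix a radius vector $\epsilon\in\mathbb R^{d_0}$ with smallest entry $\epsilon_{\min}>0$. For the input box $[x-\epsilon,x+\epsilon]$, the optimal box and the IBP box are both centered at $Fx$, with radii (Mao et al., 2024)
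$$\rho^*=|F|\,\epsilon\ \le\ \rho^\dagger=|W_L|\cdots|W_1|\,\epsilon .$$
The network is *propagation invariant* if $|F|=|W_L|\cdots|W_1|$. Since $\epsilon>0$, this is equivalent to $\rho^*=\rho^\dagger$.

**IBP Risk** &nbsp; Let $(x,y)$ have any distribution with $\|x\|_\infty\le1$. An output box of radius $\rho$ gives the margins $m_i=(F_y-F_i)x-\rho_y-\rho_i$ for $i\ne y$. The cross-entropy risk on the IBP box is
$$R(\theta)=\Phi(F,\rho^\dagger),\qquad \Phi(F,\rho)=\mathbb E\log\Big(1+\sum_{i\ne y}e^{-m_i}\Big).$$
The function $\Phi$ is smooth and convex. Let $p$ be the probability vector with $p_i=p_ye^{-m_i}$ for $i\neq y$. Then
$$A:=-\nabla_F\Phi=\mathbb E\big[(\mathbf e_y-p)x^\top\big],\qquad q:=\nabla_\rho\Phi=\mathbb E|\mathbf e_y-p|,$$
and therefore
$$q>0,\qquad |A_{ij}|\le q_i,\qquad \mathbf 1^\top A=0. \tag{1}$$
Unless stated otherwise, $A$ and $q$ are evaluated at $(F,\rho^\dagger)$.

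**Gradient Flow** &nbsp; The risk is not differentiable everywhere, so we use its Clarke subdifferential $\partial R$ (Clarke, 1983). A point is *stationary* if $0\in\partial R(\theta)$. A *gradient flow* is a locally absolutely continuous curve $(\theta_t)_{t\ge0}$ with $g_t:=-\dot\theta_t\in\partial R(\theta_t)$ for almost every $t$.

## 3 Tightness after IBP Training

We first describe the training dynamics. We then state the general guarantee, show that it is sharp, and strengthen it for two classes. The proofs are in Appendix B.

**Setting** &nbsp; Each class has its own tightness $\rho_i^*/\rho_i^\dagger$. We combine these values using the sensitivity $q_i$ of the risk to each radius.

**Definition 3.1.** For $\rho^\dagger\neq0$, the *tightness* of $\theta$ is
$$\tau=\frac{q^\top\rho^*}{P},\qquad P:=q^\top\rho^\dagger .$$

This is a convex combination of the class-wise values. Under the homogeneity assumption of Mao et al., it equals their scalar $\tau$.

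A flow is *nontrivial* if $R(\theta_{t_0})<\log c$ for some $t_0$, that is, if it ever improves on the zero network. This excludes collapse to $\rho^\dagger=0$, where tightness is undefined.

The data *overlap* if, for every $F\ne0$ and $\rho=|F|\epsilon$, some margin is negative with positive probability. Any positive amount of uniform label noise or label smoothing suffices, because the margin of label $y$ against $i$ and that of label $i$ against $y$ sum to $-2(\rho_y+\rho_i)$.

### 3.1 Stationarity and Training Dynamics

Propagate radii forward by $u_0=\epsilon$ and $u_k=|W_k|u_{k-1}$. Propagate sensitivities backward by $v_L=q$ and $v_{k-1}=|W_k|^\top v_k$. Then $v_k^\top u_k=P$ for every $k$. Finally, let
$$X_k=(W_L\cdots W_{k+1})^\top A\,(W_{k-1}\cdots W_1)^\top .$$

**Lemma 3.2 (Subgradients).** *The risk $R$ is locally Lipschitz and Clarke regular. Its subgradients are exactly the tuples $g=(g_1,\dots,g_L)$ with*
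$$g_k=S_k\odot(v_ku_{k-1}^\top)-X_k,\qquad |S_k|\le1,\qquad S_k\odot W_k=|W_k|. \tag{2}$$
*In particular, $\langle g_k,W_k\rangle=P-\langle A,F\rangle$ for every $k$.*

**Lemma 3.3 (Dynamics).** *Every gradient flow has the following properties.*

- *(a) $\frac{d}{dt}R(\theta_t)=-\|g_t\|^2$ for almost every $t$, and all accumulation points as $t\to\infty$ are stationary.*
- *(b) If $\rho^\dagger$ is bounded along a sequence of times, then so is $\theta$.*
- *(c) $\|\rho^\dagger\|_1\ge\epsilon_{\min}(\log c-R)$.*
- *(d) If the data overlap, then $\Phi$ has compact sublevel sets on the cone $\mathcal K=\{(F,\rho):\rho\ge|F|\epsilon\}$, and the flow is bounded.*

**Tightness Is Not Monotone** &nbsp; Take the single sample $x=1$, $y=1$, with $\epsilon=\frac12$, $W_1=(0,-1)^\top$ and $W_2=\left(\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right)$. This network is propagation invariant. By (2), every admissible velocity of the first entry of $W_1$ is at least $q_1>0$. That entry turns positive, so $\tau$ immediately drops below one.

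### 3.2 IBP Training Guarantees Tightness

**Theorem 3.4 (Tightness after Training).** *Let*
$$\tau_0=\max\big\{(c-1)^{-L/2},\ \epsilon_{\min}\big\}.$$

- *(i) For every data distribution and all widths, each stationary point of $R$ with $\rho^\dagger\ne0$ has $\tau\ge\tau_0$.*
- *(ii) If the data overlap, every nontrivial gradient flow satisfies $\liminf_{t\to\infty}\tau(\theta_t)\ge\tau_0$. Moreover, the total time after $t_0$ during which $\tau<\tau_0-\delta$ is at most $C\delta^{-4}$, with $C$ independent of $\delta>0$.*

At Gaussian initialization with hidden width $w$, the ratio of expected radii is $O(w^{-1/2})^{\lfloor L/2\rfloor}$ (Mao et al., 2024). Theorem 3.4 shows that training removes the dependence on width.

The bound also persists as $\epsilon\to0$, although it fails for every objective that depends on $F$ alone, such as the standard or adversarial risk. For such an objective, adding two cancelling chains of neurons to a global minimizer makes its tightness arbitrarily small at no cost.

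The proof studies the $c\times c$ matrix $T=AF^\top$. At a stationary point, $T$ has trace $P$ and rank at most $c-1$, so its eigenvalues cannot all be small. On the other hand, $T^L=X_L\cdots X_1F^\top$, and stationarity bounds every $X_k$. Hence $F$ must be large. The same argument covers IBP applied directly to logit differences, and mixtures with the standard loss (Corollary A.1).

Part (i) also applies to stochastic training. On a finite training set, $R$ is definable in an o-minimal structure. For such functions, Davis et al. (2020) prove that stochastic subgradient descent almost surely accumulates only at stationary points, provided the iterates are bounded and the step sizes are square-summable but not summable.

### 3.3 The Guarantee Is Sharp

**Theorem 3.5 (Sharpness).** *Each of the following holds for every sufficiently small isotropic radius and a suitable overlapping distribution with finite support. All the networks have $R<\log c$. In (i) and (ii), let $r=4^n\le c-1$ with $n\ge1$.*

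- *(i) For every $L\ge2$, there is a stationary point with $\tau=r^{-L/2}$.*
- *(ii) For $L=2$ and any given value in $(1/r,1)$, there is a local minimum with that tightness.*
- *(iii) For $L=2$ and every $c\ge3$, there is a stationary point with $\tau=7/8$.*

For $c=4^n+1$, the smallest possible tightness of a stationary point is thus exactly $(c-1)^{-L/2}$. For every $c\ge5$, it is within a factor $2^L$ of this value. A stationary point is a constant flow, so the limiting bound in Theorem 3.4(ii) is equally sharp.

The local minima in (ii) do not survive widening. At any depth, a network that is a local minimum after all its hidden neurons are duplicated must be propagation invariant (Proposition A.2).

### 3.4 Two Classes and Propagation Invariance

Let $c=2$. Write $f=F_1-F_2$ and $b=\rho_1^\dagger+\rho_2^\dagger$, and encode the classes $1,2$ as $\bar y=+1,-1$. With $\ell(m)=\log(1+e^{-m})$, we have $R=\mathbb E\,\ell(\bar yfx-b)$. The exact radius of the logit difference is $|f|\epsilon$, so we define
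$$\tau^\Delta=\frac{|f|\epsilon}{b},\qquad R^*=\inf_f\ \mathbb E\,\ell(\bar yfx-|f|\epsilon).$$
Since $q_1=q_2$, we have $\tau^\Delta\le\tau\le1$. The number $R^*\le R$ is the optimal *exact* worst-case risk among linear classifiers. We call the data *separable* if, for some $f$, the exact margin $\bar yfx-|f|\epsilon$ almost surely exceeds a positive constant.

**Theorem 3.6 (IBP Becomes Exact).** *Let $c=2$, with arbitrary depth and widths. Every stationary point of $R$ is propagation invariant. Every nontrivial gradient flow satisfies:*

- *(i) $R(\theta_t)\to R^*$.*
- *(ii) $\tau^\Delta(\theta_t)\to1$, and hence $\tau(\theta_t)\to1$, if the distribution has finite support or is not separable.*
- *(iii) If the data overlap, then $R(\theta_t)-R^*=O(1/t)$ and $1-\tau^\Delta(\theta_t)=O(1/t)$.*

Part (ii) covers every finite training set, including those on which the weights diverge. Its proof shows that every input–output path of the wrong sign meets a weight or a neuron that training is shrinking.

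## 4 Related Work

The closest result is the theorem of Mao et al. (2024) described in Section 1. Krukowski et al. (2024) attribute the looseness of IBP to the wrapping effect, and Xie & Alanwar (2026) characterize when boxes are exact along a linear recurrence. Wang et al. (2022) prove that IBP training of wide two-layer ReLU networks reaches zero robust training error for small radii. We know of no earlier theorem giving a width-independent lower bound on the tightness reached by training.

Ji & Telgarsky (2019) show that standard training of single-output DLNs on separable data aligns the layers to rank one, which yields tight bounds in that setting. They use the conservation of $W_{k+1}^\top W_{k+1}-W_kW_k^\top$. IBP training conserves, in general, only the diagonal of this matrix, which is the invariant of Du et al. (2018). Our nontriviality condition is analogous to the initialization condition of Ji & Telgarsky. For separable data, we use the smoothed margin of Lyu & Li (2020).

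The quantity $P$ is a weighted $\ell_1$ path norm (Neyshabur et al., 2015; Latorre et al., 2020). Escaping a local minimum by duplicating neurons goes back to Fukumizu & Amari (2000) and underlies the splitting method of Liu et al. (2019). Proposition A.2 applies this idea along a whole path.

## 5 Conclusion

The worst-case tightness at stationary points of the IBP risk is governed by the depth and the number of classes. It does not depend on the width, and with two classes the bounds become exact.

Like the theorem of Mao et al., our results concern linear networks, and we claim nothing for ReLU networks. For three or more classes, two questions remain open. One is the behavior of diverging trajectories on data that do not overlap. The other is whether local minima satisfy a better bound than stationary points when $L\ge3$.

## A Additional Theoretical Results

In both appendices, we view the network as a layered graph with weight $\theta_e$ on edge $e$. For a path $\gamma$ from input $j$ to output $i$, set
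$$\pi_\gamma=\prod_{e\in\gamma}\theta_e,\qquad \mu_\gamma=q_i\epsilon_j|\pi_\gamma|,\qquad A_\gamma=A_{ij}.$$
Thus $F_{ij}$ is the sum of $\pi_\gamma$ over the paths from $j$ to $i$, and $P=\sum_\gamma\mu_\gamma$.

Implementations often merge the logit differences into the last layer before propagating boxes. This replaces $W_L$ by $QW_L$, where $Q$ is the matrix of pairwise differences.

**Corollary A.1.** *Fix a matrix $Q$ with $c$ columns, and let $\tilde\theta$ be $\theta$ with last layer $QW_L$. Let $\Psi(F,\rho)$ be $C^1$, with $\mathbf 1^\top\nabla_F\Psi=0$ and $q:=\nabla_\rho\Psi>0$. At every stationary point of $\theta\mapsto\Psi(F,\rho^\dagger(\tilde\theta))$,*
$$q^\top\rho^*(\tilde\theta)\ge(c-1)^{-L/2}\,q^\top\rho^\dagger(\tilde\theta).$$

*Proof.* Define $X_k$ from $\theta$ and $A=-\nabla_F\Psi$. Define $u_k$, $v_k$ and $P$ from $\tilde\theta$ and $q$. We may assume $P>0$. Linearizing the $C^1$ function $\Psi$ does not change the Clarke subdifferential at the given point. The computation for Lemma 3.2 then gives $|X_k|\le v_ku_{k-1}^\top$ for $k<L$, and
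$$X_L=Q^\top Y,\qquad |Y|\le qu_{L-1}^\top,\qquad \langle Y,QW_L\rangle=P.$$
So $T=AF^\top$ has trace $P$ and rank at most $c-1$. Its power $T^L=Q^\top YX_{L-1}\cdots X_1F^\top$ has the same nonzero eigenvalues as $YX_{L-1}\cdots X_1(QF)^\top$. Applying Lemma B.1 to this matrix, as in (4) below, gives $P^L\le(c-1)^{L/2}\,q^\top|QF|\epsilon\;P^{L-1}$. ∎

**Proposition A.2.** *Replace every hidden neuron of $\theta$ by two copies, each with half the outgoing weights. If the resulting network is a local minimum of the IBP risk, then $\theta$ is propagation invariant.*

*Proof.* Let $o=(1,1)^\top$ and $h=(1,-1)^\top$. The first, middle and last layers of the new network are
$$W_1\otimes o,\qquad W_k\otimes\tfrac12oo^\top,\qquad W_L\otimes\tfrac12o^\top,$$
so $F$ and $\rho^\dagger$ are unchanged. Suppose $\theta$ is not propagation invariant. Then some input $j$ and output $i$ are joined by paths of both signs. Choose one of them, $\gamma$, with $\pi_\gamma\ne0$ and $A_\gamma\pi_\gamma\le0$.

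Let $E_k$ be $W_k$ with all entries off $\gamma$ set to zero. For $0<\delta<1$, add to the three kinds of layers
$$\delta E_1\otimes h,\qquad \delta E_k\otimes\tfrac12hh^\top,\qquad -\delta E_L\otimes\tfrac12h^\top .$$
No weight changes sign, and all mixed products vanish because $o^\top h=0$. The only changes in $(F,\rho^\dagger)$ are therefore $-\delta^L\pi_\gamma$ in $F_{ij}$ and $-\delta^L\epsilon_j|\pi_\gamma|$ in $\rho_i^\dagger$. The risk changes by $\delta^L(A_\gamma\pi_\gamma-\mu_\gamma)+O(\delta^{2L})$, which is negative for small $\delta$. ∎

## B Deferred Proofs

### Proof of Lemma 3.2

As functions of $\pi=(\pi_\gamma)$, the matrix $F$ is linear and each entry of $\rho^\dagger$ is convex. Since $\Phi$ is convex and increasing in $\rho$, the risk is a finite convex function of $\pi$. Its subgradients have coordinates $q_i\epsilon_js_\gamma-A_\gamma$, where $s_\gamma\in\partial|\cdot|(\pi_\gamma)$.

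The map $\theta\mapsto\pi$ is polynomial. A finite convex function composed with a smooth map is regular, and the chain rule holds with equality (Clarke, 1983, Theorem 2.3.10). Hence the subgradients of $R$ are
$$g_e=\sum_{\gamma\ni e}(q_i\epsilon_js_\gamma-A_\gamma)\,\pi_{\gamma\setminus e},$$
where $\pi_{\gamma\setminus e}$ is the product of the other weights on $\gamma$.

Let $e$ lie in layer $k$. The terms $A_\gamma\pi_{\gamma\setminus e}$ sum to $(X_k)_e$. The remaining sum is at most $(v_ku_{k-1}^\top)_e$ in absolute value, and equals $\operatorname{sign}(\theta_e)(v_ku_{k-1}^\top)_e$ if $\theta_e\ne0$. This gives (2).

Conversely, any admissible matrices $S_k$ are obtained by setting $s_\gamma=S_e\operatorname{sign}(\pi_{\gamma\setminus e})$ on each path whose only zero weight is $e$. Paths with two zero weights contribute nothing. Finally,
$$\theta_eg_e=\sum_{\gamma\ni e}(\mu_\gamma-A_\gamma\pi_\gamma), \tag{3}$$
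and summing over one layer proves the last claim. ∎

### Proof of Lemma 3.3

(a) The identity $\dot R=-\|g\|^2$ holds along subgradient flows of all regular locally Lipschitz functions (Davis et al., 2020, Section 5). It yields $\int_0^\infty\|g_t\|^2dt\le R(\theta_0)$ and, by Cauchy–Schwarz,
$$\|\theta_t-\theta_s\|^2\le(t-s)\big(R(\theta_s)-R(\theta_t)\big)\qquad(s\le t).$$
Suppose $t_n\to\infty$ and $\theta_{t_n}\to\bar\theta$. There are times $s_n\in[t_n,t_n+1]$ with $g_{s_n}\to0$, and the display gives $\theta_{s_n}\to\bar\theta$. The graph of $\partial R$ is closed, so $\bar\theta$ is stationary.

(b) By (3), the sum of $\theta_eg_e$ over the edges entering a hidden neuron equals the sum over the edges leaving it. So the squared norms of its incoming and outgoing weights differ by a constant.

Suppose some weight diverges along a subsequence. At a hidden endpoint of its edge, a weight on the opposite side diverges along a further subsequence. Repeating this in both directions gives a path with $|\pi_\gamma|\to\infty$. Then $\rho^\dagger$ is unbounded.

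(c) Convexity at the origin and (1) give $R\ge\log c-\|F\|_1\ge\log c-\|\rho^\dagger\|_1/\epsilon_{\min}$.

(d) The function $\mathbb E\max_{i\ne y}(-m_i)_+$ is continuous, positively homogeneous, and at most $\Phi$. It is positive on $\mathcal K\setminus\{0\}$. For $F\ne0$ this follows from overlap, and for $F=0\neq\rho$ every sample has a negative margin. So $\Phi$ grows at least linearly on $\mathcal K$. Boundedness of the flow now follows from (a) and (b). ∎

### Proof of Theorem 3.4

We start with an eigenvalue inequality in which no dimension appears.

**Lemma B.1.** *Let $Y_1,\dots,Y_L$ be matrices of compatible sizes with $|Y_k|\le\tilde v_k\tilde u_{k-1}^\top$ for nonnegative vectors $\tilde v_k,\tilde u_{k-1}$. For any $F$ of the same size as $Y_L\cdots Y_1$, the eigenvalues $\lambda_i$ of $Y_L\cdots Y_1F^\top$ satisfy*
$$\Big(\sum_i|\lambda_i|^{2/L}\Big)^{L/2}\le\tilde v_L^\top|F|\tilde u_0\;\prod_{k=1}^{L-1}\tilde v_k^\top\tilde u_k .$$

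*Proof.* Write $Y_k=\operatorname{diag}(\tilde v_k)\,U_k\operatorname{diag}(\tilde u_{k-1})$ with $|U_k|\le1$, and let $\hat F=\operatorname{diag}(\tilde v_L)F\operatorname{diag}(\tilde u_0)$. For $0<k<L$, put $D_k=\operatorname{diag}(\tilde u_k\odot\tilde v_k)$. Let $D_L$ and $D_0$ be the diagonal matrices of the row sums and the column sums of $|\hat F|$. Both have trace $\tilde v_L^\top|F|\tilde u_0$.

Write $\hat F=D_L^{1/2}ZD_0^{1/2}$, with $Z_{ij}=0$ wherever $\hat F_{ij}=0$. Summing over the nonzero entries, Cauchy–Schwarz gives
$$|\xi^\top Z\zeta|^2\le\sum_{i,j}\frac{|\hat F_{ij}|\,\xi_i^2}{(D_L)_{ii}}\ \sum_{i,j}\frac{|\hat F_{ij}|\,\zeta_j^2}{(D_0)_{jj}}\le\|\xi\|^2\|\zeta\|^2 .$$
So $Z$ has operator norm at most one.

Set $B_k=D_k^{1/2}U_kD_{k-1}^{1/2}$, so that $\|B_k\|^2\le\operatorname{tr}D_k\,\operatorname{tr}D_{k-1}$. By cyclic permutation of factors, the three matrices
$$Y_L\cdots Y_1F^\top,\qquad U_LD_{L-1}\cdots D_1U_1\hat F^\top,\qquad B_L\cdots B_1Z^\top$$
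have the same eigenvalues.

Pad all factors with zeros to a common square size. Order eigenvalues and singular values $\sigma_i$ by decreasing modulus. The product inequalities of Weyl and Horn give
$$\prod_{i\le n}|\lambda_i|\le\prod_{i\le n}\sigma_i(B_L\cdots B_1Z^\top)\le\prod_{i\le n}\prod_{k=1}^L\sigma_i(B_k)\qquad\text{for all }n.$$
For nonincreasing nonnegative sequences, domination of all partial products implies domination of the sum of any positive power. These three facts are in Horn & Johnson (1991, Section 3.3). With Hölder's inequality, we obtain
$$\sum_i|\lambda_i|^{2/L}\le\sum_i\prod_k\sigma_i(B_k)^{2/L}\le\prod_k\|B_k\|^{2/L}.$$
The claim follows from $\prod_k\|B_k\|\le(\operatorname{tr}D_0\operatorname{tr}D_L)^{1/2}\prod_{k=1}^{L-1}\operatorname{tr}D_k$. ∎

*Proof of the theorem.* Let $T=AF^\top$. In the product $X_{k+1}X_k$, the factors between the two copies of $A$ are
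$$(W_k\cdots W_1)^\top(W_L\cdots W_{k+1})^\top=F^\top.$$
Hence $X_L\cdots X_1F^\top=T^L$. By (1), $T$ has at most $c-1$ nonzero eigenvalues, so
$$\langle A,F\rangle^2=(\operatorname{tr}T)^2\le(c-1)\sum_i|\lambda_i(T)|^2=(c-1)\sum_i|\lambda_i(T^L)|^{2/L}.$$

Take any $g\in\partial R(\theta)$ and set $s=\|g\|^{1/2}$, $\tilde u_k=u_k+s\mathbf 1$ and $\tilde v_k=v_k+s\mathbf 1$. By (2), $|X_k|\le v_ku_{k-1}^\top+|g_k|\le\tilde v_k\tilde u_{k-1}^\top$. Lemmas 3.2 and B.1 now give
$$\big|P-\langle g_L,W_L\rangle\big|^L\le(c-1)^{L/2}\ \tilde v_L^\top|F|\tilde u_0\prod_{k=1}^{L-1}\tilde v_k^\top\tilde u_k . \tag{4}$$
Separately, (1) gives
$$P-\langle g_L,W_L\rangle=\langle A,F\rangle\le q^\top|F|\mathbf 1\le\tau P/\epsilon_{\min}. \tag{5}$$

(i) For $g=0$, inequality (4) reads $P^L\le(c-1)^{L/2}\tau P^L$, and (5) reads $P\le\tau P/\epsilon_{\min}$. Since $P>0$, we get $\tau\ge\tau_0$.

(ii) By Lemma 3.3(a,c,d), the closure of $\{\theta_t:t\ge t_0\}$ is compact and $\rho^\dagger\ne0$ on it. On this set, $\tau$ is continuous, $P$ is bounded away from zero, and the subgradients are bounded. Part (i) and Lemma 3.3(a) give the lower limit.

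On the same set, (4) becomes $P^L\le(c-1)^{L/2}\tau P^L+O(s)$. Together with (5), this gives $\tau\ge\tau_0-C_1\|g\|^{1/2}$ for a constant $C_1$. Thus $\tau<\tau_0-\delta$ forces $\|g_t\|^2>(\delta/C_1)^4$. Since $\int_{t_0}^\infty\|g_t\|^2dt\le\log c$, these times have measure at most $C_1^4\delta^{-4}\log c$. ∎

### Proof of Theorem 3.5

In this proof, the radius vector is $\varepsilon\mathbf 1$ for a scalar $\varepsilon>0$. We allow sample weights that do not sum to one. Normalizing them multiplies $R$, $A$ and $q$ by a common constant, which does not affect stationarity, local minimality or $\tau$. We first show that the data can be chosen to produce a prescribed gradient.

**Lemma B.2.** *Let $c\ge3$. Fix a network $\theta$, a matrix $\bar A$ with $\mathbf 1^\top\bar A=0$, and $\bar q=(1,\dots,1,\kappa)^\top$ with $1\le\kappa<c-1$. For all small $\varepsilon$, there are weights on the samples $\{0,\mathbf e_1,\dots,\mathbf e_{d_0}\}\times\{1,\dots,c\}$ such that $A=\varepsilon\bar A$ and $q=\bar q$ at $\theta$. These weights have positive limits as $\varepsilon\to0$.*

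*Proof.* Fix a small $a>0$. For the input $\mathbf e_j$, choose label weights $\omega\in\mathbb R^c$ solving
$$\mathbf 1^\top\omega=a,\qquad\sum_y\omega_y\big(\mathbf e_y-p(\mathbf e_j,y)\big)=\varepsilon\bar A\mathbf e_j .$$
The left sides define a linear map $\mathbb R^c\to\mathbb R\times\mathbf 1^\perp$ that is continuous in $\varepsilon$. At $\varepsilon=0$, the vector $p=\operatorname{softmax}(F\mathbf e_j)$ does not depend on $y$. The map is then invertible, and the solution is $\omega=ap>0$. By continuity, there is a positive solution for small $\varepsilon$. These samples give $A=\varepsilon\bar A$ and contribute at most $d_0a$ to each $q_i$.

The samples with input $0$ contribute nothing to $A$. At $\varepsilon=0$, label weights $\omega$ on them contribute $\frac1c\big((\mathbf 1^\top\omega)\mathbf 1+(c-2)\omega\big)$ to $q$. This map is invertible, and the preimage of $\bar q$ is
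$$\frac c{c-2}\Big(\bar q-\frac{c-1+\kappa}{2(c-1)}\mathbf 1\Big)>0 .$$
Hence, for a small fixed $a$ and all small $\varepsilon$, weights with positive limits supply the rest of $\bar q$. ∎

These distributions overlap because they contain the input $0$. The same samples make $s\mapsto\Phi(sF,s\rho^\dagger)$ strictly convex when $\rho^\dagger\ne0$. At a stationary point, its derivative at $s=1$ is $P-\langle A,F\rangle=0$. After normalization, we therefore have $R<\Phi(0,0)=\log c$.

**Hadamard matrices.** We need $H_1,\dots,H_L\in\{\pm1\}^{r\times r}$ with
$$H_k^\top H_k=rI,\qquad H_L\cdots H_1=r^{L/2}I,\qquad\mathbf 1^\top H_L=\sqrt r\,\mathbf 1^\top . \tag{6}$$
For $r=4$, let $K=\mathbf 1\mathbf 1^\top-2I$, so that $K^2=4I$. If $L$ is even, take every $H_k=K$.

If $L$ is odd, let $D=\operatorname{diag}(-1,1,1,1)$ and $K'=\frac12KDK$. The diagonal entries of $K'$ are $1$, and the others are $1-D_{ii}-D_{jj}\in\{\pm1\}$. Also, $K'$ is symmetric with $K'^2=4I$, so $K\cdot DK\cdot K'=8I$. Take $(H_L,H_{L-1},H_{L-2})=(K,DK,K')$ and all other factors equal to $K$.

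Kronecker powers give (6) for every $r=4^n$. Inverting the factors in (6) shows that
$$(H_L\cdots H_{k+1})^\top(H_{k-1}\cdots H_1)^\top=r^{L/2-1}H_k . \tag{7}$$

Let $E\in\mathbb R^{c\times r}$ consist of the first $r$ columns of the identity, and put $E^\circ=E-\mathbf e_c\mathbf 1^\top$. Then $E^\top E^\circ=I$ and $\mathbf 1^\top E^\circ=0$. For (i) and (ii), fix $\kappa\in(\sqrt r,r)$.

**Part (i).** Take $W_k=H_k$ for $k<L$ and $W_L=EH_L$. Apply Lemma B.2 with $\bar A=r^{L/2}E^\circ$. For $k<L$, we have $u_k=\varepsilon r^k\mathbf 1$ and $v_k=r^{L-k}\mathbf 1$. By (7),
$$X_k=\varepsilon r^{L-1}H_k=H_k\odot(v_ku_{k-1}^\top)\quad(k<L),\qquad X_L=\varepsilon r^{L-1}E^\circ H_L .$$
So (2) holds with $g=0$, with $S_k=H_k$ for $k<L$, and with
$$S_L=EH_L-\frac{\sqrt r}{\kappa}\,\mathbf e_c\mathbf 1^\top.$$
For $i\le r$, we have $\rho_i^*=\varepsilon r^{L/2}$ and $\rho_i^\dagger=\varepsilon r^L$. All other radii vanish, so $\tau=r^{-L/2}$.

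**Part (ii).** We give each hidden neuron an additional input of its own. Let $H=K^{\otimes n}$ and $\eta>0$, and take
$$W_1=[\,H,\ \eta I\,],\qquad W_2=EH,\qquad\bar A=E^\circ[\,rI,\ H\,].$$
Then $v_1=r\mathbf 1$, $u_1=\varepsilon(r+\eta)\mathbf 1$, $X_1=\varepsilon r[H,I]$ and $X_2=\varepsilon(r+\eta)E^\circ H$. So the network is stationary, with $S_1=[H,I]$ and $S_2=EH-\frac{\sqrt r}{\kappa}\mathbf e_c\mathbf 1^\top$. Note that $|S_e|<1$ at every zero weight.

Since $F=E[rI,\eta H]$, the tightness is $(1+\eta)/(r+\eta)$. This takes every value in $(1/r,1)$ as $\eta$ varies.

It remains to prove local minimality. Rescaling a hidden neuron leaves $R$ unchanged, so it suffices to consider small perturbations $\Delta$ that fix the diagonal of the block $\eta I$. Let $\Delta^0$ be the part of $\Delta$ on the zero weights. Let $\delta F$ and $\delta\rho$ be the resulting changes in $F$ and $\rho^\dagger$, and let $N$ have rows $\delta F_i-\delta F_c$ for $i<c$. The positive constants $a_0$ and $C$ below are independent of $\varepsilon$ and $\Delta$. We use three estimates.

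*Linear term.* Expanding the products, the terms of first order on the nonzero weights cancel by (2). Thus
$$q^\top\delta\rho-\langle A,\delta F\rangle=\sum_{e:\,\theta_e=0}(v_ku_{k-1}^\top)_e\big(|\Delta_e|-S_e\Delta_e\big)+O(\varepsilon\|\Delta\|^2)\ge\varepsilon\big(a_0\|\Delta^0\|-C\|\Delta\|^2\big),$$
where $k$ is the layer of $e$.

*Remainder.* Every sample loss is convex in $(F,\rho)$. The loss of the sample $(\mathbf e_j,c)$ is strongly convex in its margin vector on bounded sets, and its weight is bounded below. Its margins change by $-N_{ij}-\delta\rho_i-\delta\rho_c$, and $\|\delta\rho\|\le C\varepsilon\|\Delta\|$. So the change in $R$ exceeds the linear term by at least $a_0\|N\|^2-C\varepsilon^2\|\Delta\|^2$.

*Rigidity.* The smooth map $\Delta\mapsto(N,\Delta^0)$ has an injective differential at $0$. Indeed, if $\Delta^0=0$, then $\Delta$ consists of perturbations $\Delta_1,\Delta_2$ of the two blocks $H$. The first $r$ rows of $N$ then have differential $[\Delta_2H+H\Delta_1,\ \eta\Delta_2]$, which vanishes only if $\Delta=0$. Hence $\|\Delta\|^2\le C(\|N\|^2+\|\Delta^0\|^2)$ near $0$.

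Combining the three estimates,
$$R(\theta+\Delta)-R(\theta)\ge(a_0-C\varepsilon)\|N\|^2+\varepsilon\|\Delta^0\|\big(a_0-C\|\Delta^0\|\big).$$
This is nonnegative for small $\varepsilon$ and $\Delta$.

**Part (iii).** Apply Lemma B.2 with $\bar q=\mathbf 1$ and
$$W_1=\begin{pmatrix}3&1\\3&-1\end{pmatrix},\qquad W_2=\begin{pmatrix}1&0\\0&1\\-1&-1\end{pmatrix},\qquad\bar A=\begin{pmatrix}2/3&2\\2/3&-2\\-4/3&0\end{pmatrix},$$
adding zero rows to $W_2$ and $\bar A$ if $c>3$. Then $v_1=2\cdot\mathbf 1$, $u_1=4\varepsilon\mathbf 1$, $X_1=2\varepsilon\operatorname{sign}(W_1)$ and $X_2=4\varepsilon W_2$. So (2) holds with $g=0$. The nonzero radii are $\rho^*=\varepsilon(4,4,6)$ and $\rho^\dagger=\varepsilon(4,4,8)$, which gives $\tau=7/8$. ∎

### Proof of Theorem 3.6

Let $m=\bar yfx-b$, $\beta=\mathbb E|\ell'(m)|$ and $\alpha=\mathbb E[|\ell'(m)|\,\bar yx]$. Then
$$q=(\beta,\beta)^\top,\qquad A=(1,-1)^\top\alpha^\top,\qquad P=\beta b,\qquad|\alpha_j|\le\beta .$$
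The next lemma bounds the IBP error by the rate at which weights shrink.

**Lemma B.3.** *Let $c=2$, $g\in\partial R(\theta)$ and $\Gamma=\sum_e(\theta_eg_e)_+$. Then*
$$\beta\,(b-|f|\epsilon)\le4\Gamma, \tag{8}$$
$$b\,(|\alpha_j|-\beta\epsilon_j)\le(4+\|\epsilon\|)\,\|\theta\|\,\|g\|\qquad\text{for all }j. \tag{9}$$

*Proof.* For a neuron $n$ in layer $k\in\{0,\dots,L\}$, define
$$\phi_n=(W_k\cdots W_1\alpha)_n,\qquad\psi_n=\big((1,-1)W_L\cdots W_{k+1}\big)_n .$$
Let $\mu_e$ and $\mu_n$ be the sums of $\mu_\gamma$ over the paths through the edge $e$ and the neuron $n$. By (3), each edge $e=(n\to n')$ and each hidden neuron $n$ satisfy, respectively,
$$\theta_eg_e=\mu_e-\phi_n\theta_e\psi_{n'},\qquad\sum_{e\text{ into }n}\theta_eg_e=\mu_n-\phi_n\psi_n .$$
Call an edge *bad* if $\phi_n\theta_e\psi_{n'}\le0$, and a hidden neuron *bad* if $\phi_n\psi_n\le0$. By these identities, the $\mu_e$ of the bad edges sum to at most $\Gamma$, and so do the $\mu_n$ of the bad neurons.

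For a path $\gamma=(n_0,\dots,n_L)$ with edges $e_1,\dots,e_L$, we have $\phi_{n_0}\psi_{n_L}=A_\gamma$. Hence
$$\prod_{k=1}^L\phi_{n_{k-1}}\theta_{e_k}\psi_{n_k}=A_\gamma\pi_\gamma\prod_{k=1}^{L-1}\phi_{n_k}\psi_{n_k}.$$
So every path with $A_\gamma\pi_\gamma\le0$ contains a bad edge or a bad neuron. The $\mu_\gamma$ of these paths therefore sum to at most $2\Gamma$, and
$$\beta|f|\epsilon\ge\beta\sum_j\epsilon_j\operatorname{sign}(\alpha_j)f_j=\sum_\gamma\mu_\gamma\operatorname{sign}(A_\gamma\pi_\gamma)\ge P-4\Gamma .$$
This is (8).

For a neuron $n$ in the first hidden layer, (2) gives $|\psi_n||\alpha_j|\le(v_1)_n\epsilon_j+|(g_1)_{nj}|$. Multiply by $(u_1)_n$ and sum over $n$. Since $\sum_n|\psi_n|(u_1)_n\ge|f|\epsilon$ and $\|u_1\|\le\|\theta\|\|\epsilon\|$, we obtain
$$|\alpha_j|\,|f|\epsilon\le\epsilon_j\beta b+\|\epsilon\|\|\theta\|\|g\| .$$
Adding $|\alpha_j|(b-|f|\epsilon)\le4\Gamma\le4\|\theta\|\|g\|$ gives (9). ∎

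*Proof of the theorem.* At a stationary point, (8) gives $b=|f|\epsilon\le\rho_1^*+\rho_2^*\le b$. Hence $\rho^*=\rho^\dagger$, and $\tau^\Delta=1$ if $b>0$.

Now fix a nontrivial flow. By Lemma 3.3(a,c), there is $b_0>0$ with $b\ge b_0$ for all $t\ge t_0$.

**Part (i).** Fix any $f^\circ$, and let $R^\circ=\mathbb E\,\ell(\bar yf^\circ x-|f^\circ|\epsilon)$. Convexity in $(f,b)$, Lemma 3.2 and (9) give, for almost every $t\ge t_0$,
$$R-R^\circ\le(\beta b-f\alpha)+\sum_j|f_j^\circ|\,(|\alpha_j|-\beta\epsilon_j)\le\Big(1+\frac{(4+\|\epsilon\|)\|f^\circ\|_1}{b_0}\Big)\|\theta\|\|g\| . \tag{10}$$
The proof of Lemma 3.3(a) shows that $\|\theta_t\|^2=O(1+t)$. If $\|\theta_t\|\|g_t\|$ were bounded away from zero for almost all large $t$, then $\int\|g_t\|^2dt$ would diverge. So the right side of (10) tends to zero along a sequence of times. Since $R$ is nonincreasing, $\lim R\le R^\circ$. Taking the infimum over $f^\circ$ proves (i).

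**Part (iii).** By Lemma 3.3(d), the flow is bounded and some $f^\circ$ attains $R^*$. Then (10) gives $R-R^*\le C\|g\|$, so
$$\frac d{dt}(R-R^*)\le-\frac{(R-R^*)^2}{C^2},\qquad\text{and hence}\qquad R-R^*\le\frac{C^2}{t-t_0}.$$
The IBP margins and the exact margins stay in a bounded interval, on which $|\ell'|\ge\beta_0>0$. Therefore
$$R-R^*\ge\mathbb E\big[\ell(\bar yfx-b)-\ell(\bar yfx-|f|\epsilon)\big]\ge\beta_0b_0(1-\tau^\Delta).$$

**Part (ii), data not separable.** Suppose that $\tau^\Delta\le1-\delta$ along times $t_n\to\infty$, for some $\delta>0$.

If $b\to\infty$ along a subsequence, we may assume that $f/b\to\bar f$ with $|\bar f|\epsilon\le1-\delta$. Dividing $\mathbb E(b-\bar yfx)_+\le R(\theta_0)$ by $b$ and passing to the limit gives $\bar y\bar fx\ge1$ almost surely. Then the data are separable, a contradiction.

So $b$ is bounded along $t_n$. By Lemma 3.3(a,b), $\theta_{t_n}$ accumulates at a stationary point with $b\ge b_0$ and $\tau^\Delta\le1-\delta$. This contradicts (8).

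**Part (ii), separable data with finite support.** Here $R\to R^*=0$ by (i). Let $\omega$ be the smallest sample probability and $\underline m$ the smallest margin. Since $\omega\ell(\underline m)\le R$, we have $\underline m\to\infty$. For $m\ge0$, we use the elementary bounds
$$\ell(m)\ge\tfrac12e^{-m},\qquad m|\ell'(m)|\ge m(1-e^{-m})\ell(m)\ge(m-1)\ell(m).$$
Define
$$\Lambda=\log\frac{\omega}{2R}-1,\qquad\nu=\mathbb E[m|\ell'(m)|]=f\alpha-\beta b .$$
For all large $t$, the elementary bounds give
$$0<\Lambda\le\underline m-1\le\|f\|_1\le b/\epsilon_{\min}\le C\|\theta\|^L,\qquad R\Lambda\le\nu\le P/\epsilon_{\min}. \tag{11}$$
In particular, $\|\theta\|\to\infty$. By Lemma 3.2, $\langle g,\theta\rangle=-L\nu$. So we can write $g=g^\perp-L\nu\,\theta/\|\theta\|^2$ with $g^\perp\perp\theta$.

Following Lyu & Li (2020), consider $V=\log\Lambda-L\log\|\theta\|$. By (11), it is bounded above and satisfies
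$$\dot V=\frac{\|g\|^2}{R\Lambda}-\frac{L^2\nu}{\|\theta\|^2}\ge\frac{\|g^\perp\|^2}{\nu}.$$
Let $\hat\theta=\theta/\|\theta\|$ and change time to $s=\log\|\theta\|$, for which $\dot s=L\nu/\|\theta\|^2>0$. Then $\hat\theta':=d\hat\theta/ds=-\|\theta\|g^\perp/(L\nu)$, and
$$\int^\infty\|\hat\theta'\|^2ds=\frac1L\int^\infty\frac{\|g^\perp\|^2}{\nu}\,dt<\infty . \tag{12}$$

Since $\nu>0$, we have $\theta_eg_e\le\theta_eg_e^\perp$ for every edge. Thus $\Gamma\le\|\theta\|\|g^\perp\|=L\nu\|\hat\theta'\|$. Combining this with (8) and (11),
$$1-\tau^\Delta\le\frac{4L}{\epsilon_{\min}}\|\hat\theta'\|\qquad\text{for almost every large }s. \tag{13}$$

The function $V$ is eventually nondecreasing, and (11) gives $b(\hat\theta)\ge\epsilon_{\min}e^V$. So $\hat\theta$ eventually stays in a compact set on which $b>0$. On this set, the scale-invariant function $\tau^\Delta$ is uniformly continuous.

By (12) and Cauchy–Schwarz, $\int_s^{s+1}\|\hat\theta'\|\to0$ as $s\to\infty$. Hence the oscillation of $\tau^\Delta$ on $[s,s+1]$ tends to zero. By (13), so does the average of $1-\tau^\Delta$ on that interval. Therefore $\tau^\Delta\to1$. ∎
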